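# HOW PRECISELY COMPETENT AGENTS REVEAL THE RANDOM WALK: THE MINIMAX HORIZON UNDER NOISY OBSERVATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How long must a goal be before an agent's choices determine a stationary probability? Anonymous (2026) recovers the random-walk law of a partially observed environment using goals whose length depends on an unknown mixing constant. We find the best possible rate for finite communicating models with strictly positive emissions, when the agent has fixed relative loss $0<\delta<1/2$ on every goal from every hidden start. Suppose queries have horizon $H$ and the hidden state mixes within $\tau\le H$ steps under every action word. The minimax error for the stationary probability of a binary observation then has order $\sqrt{\tau\ln(eH/\tau)}/H$. With no mixing bound, it has order $H^{-1/2}$. The lower bound is an explicit biased environment that shares its horizon-$H$ competent behavior with a fair coin. The upper bound uses sampled first actions and needs neither a state cap nor a lower bound on the sensor noise. We also settle whether competence from every hidden start allows a uniformly valid stopping rule with finite goals. For arbitrary emissions on a finite alphabet, it does when every label can occur. It does not when a label may be absent.

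## 1 INTRODUCTION

> "look for precision in each class of things just so far as the nature of the subject admits"
> Aristotle, *Nicomachean Ethics* (I.3, trans. Ross)

A policy that is competent on all observation–action goals determines the *random-walk law*, the stationary law of what is observed under uniformly random actions (Anonymous, 2026; Goyal & Yadav, 2026). Exact recovery takes goals of unbounded length. We ask how much accuracy a given length can buy.

Anonymous (2026, Theorem 4.3) obtains accuracy $\epsilon$ from goals of length $O(G^2/\epsilon^2)$, where $G$ is a model-dependent Poisson constant. If every action regenerates the hidden state with probability $1/\tau$, their Proposition H.2 makes this $O(\tau^2/\epsilon^2)$. They also give two obstructions to removing the mixing assumption. One uses fully observed models (Proposition 4.4(ii)). The other requires competence from only one initial law (Theorem D.6), and they leave open whether it survives competence from every hidden start.

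For noisy sensors and competence from every hidden start, we determine how far the guarantee can be improved.

**Theorem A (The accuracy guaranteed by competence, informal).** *Fix a loss $0<\delta<1/2$. Consider finite communicating models with positive emissions and mixing time at most $\tau\le\infty$ under every action word. Let the policy be competent on all goals from all hidden starts. Up to constants depending only on $\delta$, the minimax error for the stationary probability of a binary observation, from goals of horizon $H$, is*

$$\frac{\sqrt{\sigma\ln(eH/\sigma)}}{H},\qquad \sigma=\min\{\tau,H\}.$$

Under a fixed mixing bound, the necessary and sufficient horizon therefore has order $\epsilon^{-1}\sqrt{\ln(1/\epsilon)}$. The logarithm is unavoidable even at mixing time one. Without a mixing bound, the horizon has order $\epsilon^{-2}$, uniformly over these models.

The lower bound hides a bias in rare, long runs (Section 3). Reweighting a run of length $L$ by the sign of its majority changes its likelihood by a bounded factor, but moves its expected sum by order $\sqrt L$. We make such runs just rare enough that a policy for a fair coin stays competent through time $H$.

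The upper bound uses a consequence of competence itself (Section 4). If one policy serves every hidden start, the futures from different starts have bounded likelihood ratios. We show that this forces counts to fluctuate on at most the square-root scale, whatever the mixing time. Section 5 uses the same comparison of starts to answer the stopping question, without assuming positive emissions.

## 2 Models, goals, and recovery error

We use the interface of Anonymous (2026, Section 2). A model $M$ has a finite hidden-state set, a finite observation alphabet $\mathcal O$ with at least two labels, and $m\ge2$ actions. State $S_t$ emits $O_t\sim\Omega(\cdot\mid S_t)$ and then moves by the stochastic matrix $P_{A_t}$. All models communicate, meaning that $\overline P=m^{-1}\sum_aP_a$ is irreducible. Its stationary law is $\eta$. A model is *positive* if $\Omega(o\mid s)>0$ for all $o$ and $s$.

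Write $p_s(v\mid w)$ for the probability of $O_1\cdots O_n=v$ when $S_0=s$ and the actions $A_0\cdots A_{n-1}=w$ are prescribed. The notation extends to sets of words and to initial distributions. The *mixing time* $\tau(M)$ is the least $t\ge1$ such that, in every product of $t$ action matrices, any two rows are within total variation $1/2$. It is infinite if no such $t$ exists.

**Goals and competence.** Native goals are finite disjunctions of sequences of current, next and eventual tests on observation–action pairs (Cifuentes, 2026). We need two of their properties: every event on a finite trajectory is a goal, and every success has a finite witness. A goal has *horizon $H$* if the pairs at times $0,\dots,H$ decide it. It is *finite* if it has some horizon.

A randomized observation-history policy $\pi$ is *$\delta$-competent* if, for every goal and every hidden start, it attains at least $1-\delta$ times the optimal success probability from that start. A model with such a policy is *$\delta$-admissible*. Throughout,

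$$0\le\delta<1/2,\qquad \Delta=1-2\delta,\qquad K=\Delta^{-2}.$$

**Targets.** Put $Y_t=(A_{t-1},O_t)$, and let $\mathbb P_\mu$ denote the law under uniform actions with $S_0\sim\mu$. A *$d$-step target* is

$$\theta(M)=\mathbb P_\eta\big((Y_1,\dots,Y_d)\in\mathcal C\big)$$

for a specified set $\mathcal C$. Every length-$d$ cylinder probability of the random-walk law is such a target divided by $m$.

**Access to the policy.** A *root call* supplies a goal $g$ and returns a fresh sample from $\pi(\cdot\mid o_*,g)$, where $o_*$ is a given possible observation. Our algorithms use root calls only. Our minimax lower bound grants the decoder the exact policy at all histories, for all goals of horizon $H$. In both cases $H$ limits the queries, and the agent remains competent on longer goals.

**Forks.** A *fork* at observation $o$ has two action words $w_\pm$, with distinct first actions $a_\pm$, and two sets $E_\pm$ of observation words. It accepts if $O_0=o$ and, for one of the signs, the agent plays $w_\pm$ and observes a word in $E_\pm$. Put $A_s=p_s(E_+\mid w_+)$ and $B_s=p_s(E_-\mid w_-)$. Let $y$ be the probability that $\pi$ starts with $a_+$. If $s$ can emit $o$, cancelling $\Omega(o\mid s)$ in the competence inequality gives

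$$yA_s+(1-y)B_s\ge(1-\delta)\max\{A_s,B_s\}. \tag{1}$$

In a *marked fork*, both branches play the same word $w$ after the marker $a_\pm$, and their events concern only the observations generated by $w$. Its horizon is $1+|w|$.

A *vote* makes $N$ root calls and returns $+$ if more than half give $a_+$. When the probability of $a_+$ is at least $\Delta/4$ away from $1/2$, Hoeffding's inequality bounds the chance of the wrong sign by $e^{-N\Delta^2/8}$.

## 3 A bias that competent behavior can hide

Take $\mathcal O=\{0,1\}$ and $\theta(M)=\mathbb P_\eta(O_1=1)$. Define

$$\mathcal R_\delta(H,\tau)=\inf_{\widehat\theta}\ \sup_{M,\pi}\ \mathbb E|\widehat\theta-\theta(M)|.$$

The supremum is over positive models with $\tau(M)\le\tau$ and their $\delta$-competent policies. The decoder knows $\delta,H,\tau$ and sees the policy on goals of horizon $H$. Set

$$\sigma=\min\{\tau,H\},\qquad T=\sigma\ln(eH/\sigma). \tag{2}$$

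**Theorem 3.1 (Minimax error for positive models).** *For each $0<\delta<1/2$ there is a constant $C_\delta$ such that, for all integers $H\ge1$ and all $\tau\in\{1,2,\dots,\infty\}$,*

$$\frac{\delta}{4000}\,\frac{\sqrt T}{H}\ \le\ \mathcal R_\delta(H,\tau)\ \le\ C_\delta\,\frac{\sqrt T}{H}.$$

*The lower bound uses two models with action-independent transitions, $O(T^2)$ states and emission probabilities in $\{1/4,1/2,3/4\}$.*

The first model, $M_0$, has one state and emits a fair bit. To construct the second, put

$$\alpha=\frac{\delta}{13},\qquad \rho=\frac{3}{4\sigma},\qquad \kappa=\rho(1-\rho)^L,$$

where $L$ is the least integer with $H\kappa\le1/4$. Since $H\rho\ge3/4$, we have $L\ge1$. Minimality of $L$, together with $1-\rho\ge1/4$ and $\rho\le-\ln(1-\rho)\le2\rho$, gives

$$\frac1{16}<H\kappa\le\frac14,\qquad \frac{2T}{3}\le\frac{\ln(3H/\sigma)}{2\rho}\le L\le1+\frac{\ln(3H/\sigma)}{\rho}. \tag{3}$$

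**States.** The model $M_1$ reads hidden symbols in $\{-1,0,1\}$. Its states are the triples $(j,z,x)$ reachable from $(0,0,0)$ under the following update on a new symbol $x'$:

$$(j,z,x)\longmapsto(j',z',x')=\begin{cases}(0,0,0),&x'=0,\\(j+1,\,z+x',\,x'),&x'\ne0,\ j<L,\\(L,\,z,\,x'),&x'\ne0,\ j=L.\end{cases}$$

Thus a zero resets the model, and $z$ sums the first $L$ signs after a reset. State $(j,z,x)$ emits one with probability $(2+x)/4$. There are $O(L^2)=O(T^2)$ states.

**Transitions.** Let $Q(0)=\rho$ and $Q(\pm1)=(1-\rho)/2$. Let $U_n$ be a sum of $n$ independent fair signs, take $\operatorname{sgn}0=0$, and define

$$h(j,z)=1+\alpha(1-\rho)^{L-j}\,\mathbb E\operatorname{sgn}(z+U_{L-j})\in[1-\alpha,1+\alpha].$$

Under every action, a state with $j<L$ reads $x'$ with probability $Q(x')h(j',z')/h(j,z)$. A state with $j=L$ reads it with probability $Q(x')$. This is a Doob transform. Its rows sum to one because $h(0,0)=1$ and

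$$h(j,z)=\rho+\tfrac{1-\rho}{2}\big(h(j+1,z+1)+h(j+1,z-1)\big)\qquad(j<L).$$

Every state resets with probability at least $\rho/(1+\alpha)>(\ln2)/\sigma$. Hence $M_1$ communicates and $\tau(M_1)\le\sigma$.

**Lemma 3.2 (Close likelihoods and a separated mean).** *In $M_1$, for all states $s,t$ and all action and observation words $w,v$ of equal length,*

$$p_s(v\mid w)\le e^{6\alpha}p_t(v\mid w), \tag{4}$$

$$e^{-7\alpha}\le2^{|v|}p_s(v\mid w)\le e^{5\alpha}\qquad\text{if }|v|\le H. \tag{5}$$

*Moreover, $\theta(M_1)-1/2\ge\delta\sqrt T/(2000H)$.*

Appendix A proves the lemma. Inequality (5) lets the two models share their short-horizon behavior. Inequality (4) keeps $M_1$ admissible at all horizons.

*Proof of Theorem 3.1.* We give both models the same answers to every permitted query. For each goal of horizon $H$ and each initial observation, choose an optimal policy for $M_0$ by backward induction. Conditional on that observation, (5) places every policy's value from any start of $M_1$ between $e^{-7\alpha}$ and $e^{5\alpha}$ times its value in $M_0$. The chosen policy therefore attains the fraction $e^{-12\alpha}\ge1-\delta$ of every conditional optimum in $M_1$.

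For each remaining goal and initial observation, choose a policy within a factor $e^{-\alpha}$ of the conditional optimum from the reset state of $M_1$. Since success has a finite witness, (4) extends to conditional goal values by monotone convergence. This policy attains the fraction $e^{-6\alpha-\alpha-6\alpha}=e^{-\delta}\ge1-\delta$ from every start. Averaging over $O_0$ gives a complete $\delta$-competent policy for $M_1$. We complete the policy for $M_0$ with its own near-optimal choices.

The decoder receives identical inputs in the two cases. By the triangle inequality, one of its two expected errors is at least

$$\tfrac12\big(\theta(M_1)-\theta(M_0)\big)\ge\frac{\delta\sqrt T}{4000H}.$$

The upper bound is Theorem 4.1 with $d=1$. $\square$

## 4 Recovering the law at the optimal rate

**Theorem 4.1 (Recovery from sampled actions).** *Fix $0\le\delta<1/2$ and a $d$-step target. Given $H$ and $\tau\le\infty$, an estimator using $O(\Delta^{-2}H^4\ln(2H))$ root calls of horizon $H$ satisfies*

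$$\mathbb E|\widehat\theta-\theta(M)|\le C_{\delta,d}\,\frac{\sqrt T}{H}$$

*for every positive model with $\tau(M)\le\tau$ and every $\delta$-competent policy. The constant does not depend on the alphabets, the number of states or the emission probabilities.*

The proof uses three lemmas, proved in Appendix B.

### 4.1 WHAT ADMISSIBILITY FORCES

Call a model *observably deterministic* if every $p_s(\cdot\mid w)$ is a point mass.

**Lemma 4.2 (Starts that share an observation).** *Let $M$ be $\delta$-admissible, and suppose that states $s$ and $t$ can emit a common observation.*

*(i) If $M$ is not observably deterministic, then $p_s(v\mid w)\le Kp_t(v\mid w)$ for all $v,w$.*

*(ii) If it is, then all but at most one action $a$ satisfy $p_s(\cdot\mid aw)=p_t(\cdot\mid aw)$ for every $w$.*

In a positive model, part (i) applies to every pair of states, and hence to every pair of initial distributions. This explains why the slow, fully observed chains of Anonymous (2026, Proposition 4.4(ii)) do not obstruct Theorem 4.1. Behind a fixed informative noisy sensor, a sufficiently slow two-state chain has no competent policy.

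The lemma also limits exact competence. At $\delta=0$ we have $K=1$. An exactly admissible model is therefore either observably deterministic or has a controlled Markov observation process.

Although the lemma supplies no mixing rate, it controls fluctuations.

**Lemma 4.3 (Square-root fluctuations without a mixing rate).** *Let $(\xi_j)$ be a stationary $\{0,1\}$-valued sequence with mean $\theta$, and put $Z_n=\sum_{j\le n}(\xi_j-\theta)$.*

*(i) Suppose $\mathbb P(F\cap F')\ge K^{-1}\mathbb P(F)\mathbb P(F')$ whenever $F$ depends on $\xi_1,\dots,\xi_i$ and $F'$ on finitely many later terms. Then*

$$\mathbb E\max_{j\le n}|Z_j|\le\sqrt{2Kn}.$$

*(ii) In a positive $\delta$-admissible model, let $\xi_j$ indicate that $(Y_{(j-1)d+1},\dots,Y_{jd})\in\mathcal C$. With $b=4K^{3/2}\sqrt n$,*

$$\mathbb P_\eta(|Z_n|\ge ib)\le2^{-i}\qquad(i=0,1,2,\dots).$$

### 4.2 AMPLIFYING A PROBABILITY BY REPETITION

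Relative competence compares rare events as reliably as common ones. It can therefore locate a probability to order $1/k$ from $k$ nearly independent trials.

**Lemma 4.4 (Measuring a repeated trial).** *Let $\pi$ be $\delta$-competent. Fix an action word $w$, a set $E$ of observation words and an integer $k\ge1$. Suppose that, for some $p\in(0,1)$ and every state $s$,*

$$\frac{p_s(E\mid w)}{p},\ \frac{p_s(E^c\mid w)}{1-p}\ \in\ [K^{-1/k},K^{1/k}]. \tag{6}$$

*At most $k^2$ votes of $N$ calls each, on goals of horizon $1+k|w|$, give an estimate $\widehat p\in[0,1]$ with*

$$|\widehat p-p|\le C'_\delta\,\frac{\sqrt{p(1-p)}}{k},$$

*except with probability $k^2e^{-N\Delta^2/8}$.*

The factor $\sqrt{p(1-p)}$ matters. We will sum these errors over all thresholds of a count, and Lemma 4.3 will bound the sum by the square root of the count's range.

*Proof of Theorem 4.1.* We estimate the mean of a block count through its tail probabilities. A trial consists of $\ell$ discarded steps followed by $n$ disjoint windows of length $d$. Let $X$ count the windows that lie in $\mathcal C$. For an action word $w$ of length $\ell+dn$, let $p_{w,r}$ be the probability of $X\ge r$ from $\eta$ under $w$. For a uniform word $W$, stationarity gives

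$$\theta=\frac1n\sum_{r=1}^n\mathbb E\,p_{W,r}. \tag{7}$$

*Parameters.* Put $\ell_0=\sigma\lceil\log_2(2KH/\sigma)\rceil$, so that $\sigma\le\ell_0=O_\delta(T)$.

If $(d+1)\ell_0\le H-1$, then $\sigma=\tau$. We take

$$\ell=n=\ell_0,\qquad k=\left\lfloor\frac{H-1}{(d+1)\ell_0}\right\rfloor.$$

Otherwise $H=O_{\delta,d}(T)$, and we take $\ell=0$, $k=1$ and $n=\lfloor(H-1)/d\rfloor$. We may assume $H>d$, since a constant estimate suffices for smaller $H$. In both cases,

$$1+k(\ell+dn)\le H,\qquad \frac1{k\sqrt n}=O_{\delta,d}\Big(\frac{\sqrt T}{H}\Big). \tag{8}$$

*Near independence.* Let $\beta$ be the largest total variation distance between rows of the transition matrix for the $\ell$ discarded steps. Consider an event on the later observations. By Lemma 4.2, its probability varies by at most a factor $K$ as a function of the state at time $\ell$. Its probabilities from two initial laws therefore have ratio at most $1+\beta(K-1)$.

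In the second case this ratio is at most $K=K^{1/k}$. In the first case, $\beta\le2^{-\ell/\tau}\le\tau/(KH)\le1/(Kk)$, so the ratio is at most

$$1+\frac{1-1/K}{k}\le1+\frac{\ln K}{k}\le K^{1/k}.$$

Thus (6) holds for $E=\{X\ge r\}$ and $p=p_{w,r}$ whenever $0<p<1$. By positivity, $p\in\{0,1\}$ only when $E$ is empty or contains every observation word. The estimator recognizes those cases without a query.

*The estimate.* Draw $H^2$ independent uniform words, estimate every $p_{W,r}$ by Lemma 4.4, and substitute the sample averages in (7). This takes at most $H^2nk^2\le H^4$ votes. With $N=\lceil40\Delta^{-2}\ln H\rceil$, all the guarantees hold except with probability $1/H$. Sampling the words contributes at most another $1/H$ to the expected error.

Put $\bar p_r=\mathbb P_\eta(X\ge r)$. Lemma 4.3 gives $\bar p_r(1-\bar p_r)\le2^{-\lfloor|r-n\theta|/b\rfloor}$. Each value of the exponent occurs for at most $4b$ integers $r$. By concavity,

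$$\sum_r\mathbb E\sqrt{p_{W,r}(1-p_{W,r})}\le\sum_r\sqrt{\bar p_r(1-\bar p_r)}\le4b\sum_{i\ge0}2^{-i/2}\le14b.$$

Using (8) and $T\ge1$, we conclude that

$$\mathbb E|\widehat\theta-\theta|\le\frac2H+\frac{56\,C'_\delta K^{3/2}}{k\sqrt n}\le C_{\delta,d}\frac{\sqrt T}{H}.\qquad\square$$

## 5 Competence from every start gives a finite certificate

When emissions may vanish, no horizon fixed in advance suffices at positive loss (Anonymous, 2026, Proposition 4.4(ii)). An algorithm could still lengthen its queries until it can vouch for an answer.

An *$(\epsilon,\zeta)$-certificate* for a class is an algorithm that makes root calls on finite goals and stops almost surely. For every model in the class and every $\delta$-competent policy, its answer must be within $\epsilon$ of $\theta$ with probability at least $1-\zeta$.

**Theorem 5.1 (Stopping without a mixing bound).** *Fix $0\le\delta<1/2$ and $0<\epsilon,\zeta<1/2$.*

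*(i) Every $d$-step target has an $(\epsilon,\zeta)$-certificate on the class of all $\delta$-admissible models in which each label of the finite alphabet $\mathcal O$ is emitted by some state.*

*(ii) The target $\mathbb P_\eta(O_1=1)$ has no such certificate on the fully observed models with at most two states and $\mathcal O=\{0,1\}$, if label one may be absent.*

For part (i), we ask the agent whether a proposed frequency will be confirmed repeatedly after sightings of every label. If the proposal is wrong, some hidden state tends to contradict it. Lemma 4.2 passes this tendency to every state that shares one of its labels, so repeated confirmation is unlikely from every start. For part (ii), a slowly reached trap hides behind the label that might never occur. Appendix C gives both proofs.

## 6 Related work and conclusion

**Rates from behavior.** Richens et al. (2025) recover transition probabilities with error $O(n^{-1/2})$ from goals of depth $n$. Cifuentes (2026) treats randomized agents and obtains error $O(\log n/n)$ in a variant with width-two goals. These goals name states and may wait arbitrarily long, so depth does not bound their horizon. We take marker actions, random continuation words and majority votes from Anonymous (2026). Lemma 4.2 builds on the two-context calculation in their Lemma C.3, and our proof that $M_1$ is admissible follows their Lemma G.17.

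**Likelihood ratios.** For positive emissions, Goyal & Yadav (2026, Theorem 3.2) characterize when two environments admit deterministic competent agents with the same first actions. Their criterion is a bound on path likelihood ratios, proved using reference lotteries. They observe a resolution of order $1/H$ for independent Bernoulli readings, and they prove identification of the stationary law. Our arguments use the same link between likelihoods and choices. What we add is how far a stationary mean can move under such a bound while the model stays admissible. Theorem 3.1 shows that the Bernoulli rate already fails at mixing time one.

**Fluctuations.** The hypothesis of Lemma 4.3(i) is a bound on the lower $\psi$-mixing coefficient at lag one (Bradley, 2005). Its proof combines two known devices. One is Sparre Andersen's decomposition at the first maximum, as presented by Dembo et al. (2013, Section 2). The other is record counting for processes with stationary increments (Aurzada et al., 2018, Section 2). We do not know an earlier statement of the resulting inequality. The equiprobable pairs in Lemma 4.4 come from von Neumann (1951).

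**Scope.** Our bounds match in $H$ and $\tau$ at each fixed positive loss. We have not optimized their dependence on $\delta$ or the number of calls. The upper bound uses wide goals whose success probabilities can be very small. It also needs competence from every hidden start, whereas the slower guarantee of Anonymous (2026) needs only average competence on the queried goals and allows arbitrary emissions.

Under the stronger premise and a noisy sensor, the worst-case error at horizon $H$ is never of larger order than $H^{-1/2}$. No mixing bound brings it below order $\sqrt{\ln H}/H$.

## A PROOF OF LEMMA 3.2

*Proof.* We compare the hidden symbols with independent draws from $Q$. Let $\Lambda_s$ be the likelihood ratio of a symbol string generated from state $s$. Cut the string after each zero into *runs*. The transition ratios telescope within each run, giving the following factors of $\Lambda_s$.

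- The first run contributes a ratio of two values of $h$, which lies in $[e^{-3\alpha},e^{3\alpha}]$.
- A later complete run contributes one if it has fewer than $L$ signs. Otherwise it contributes $1+\alpha\operatorname{sgn}z$, where $z$ is the sum of its first $L$ signs.
- A later unfinished run contributes a value of $h$, which lies in $[e^{-2\alpha},e^{\alpha}]$.

Only the first factor depends on $s$. Hence $\Lambda_s\le e^{6\alpha}\Lambda_t$, and applying the emission channel gives (4).

*Short horizons.* Under $Q$, the observations are independent fair bits. They are also independent of the positions of the zeros, because an observation is fair both given a zero and given a nonzero symbol. For $|v|\le H$ we have $2^{|v|}p_s(v\mid w)=\mathbb E_Q[\Lambda_s\mid v]$.

Let $V$ count the zeros that are followed by $L$ nonzero symbols within the string. The list of factors gives

$$e^{-5\alpha}(1-\alpha)^V\le\Lambda_s\le e^{4\alpha}(1+\alpha)^V.$$

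The count $V$ is independent of the observations. Occurrences of its pattern are mutually exclusive when they overlap and independent when they are disjoint. Any $i$ specified positions therefore all start occurrences with probability at most $\kappa^i$. Expanding over sets of positions and using (3),

$$\mathbb E_Q(1+\alpha)^V\le(1+\alpha\kappa)^H\le e^\alpha.$$

Bernoulli's inequality gives $\mathbb E_Q(1-\alpha)^V\ge1-\alpha H\kappa\ge e^{-2\alpha}$. This proves (5).

*The mean.* Complete runs from the reset state are independent and identically distributed. Given the length of a run, its likelihood factor has $Q$-mean one. Its mean length therefore remains $1/\rho$.

The expected sum of its symbols is $\alpha(1-\rho)^L\,\mathbb E|U_L|$, since signs after the first $L$ remain fair. The renewal–reward theorem gives $\theta(M_1)-1/2=\alpha\kappa\,\mathbb E|U_L|/4$. Hölder's inequality, with $\mathbb EU_L^2=L$ and $\mathbb EU_L^4\le3L^2$, gives $\mathbb E|U_L|\ge\sqrt{L/3}$. By (3),

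$$\theta(M_1)-\frac12\ge\frac{\delta}{13}\cdot\frac1{64H}\cdot\frac{\sqrt{2T}}{3}\ge\frac{\delta\sqrt T}{2000H}.\qquad\square$$

## B PROOFS FOR RECOVERY FROM ACTIONS

### B.1 PROOF OF LEMMA 4.2

*Proof.* We turn a violation into a fork on which the two starts demand opposite choices. Since $1-\delta=(1+\Delta)/2$, inequality (1) forces $y>1/2$ if $B_s<\Delta A_s$. It forces $y<1/2$ if $A_t<\Delta B_t$. Thus no fork at the common observation satisfies

$$B_s<\Delta A_s\quad\text{and}\quad A_t<\Delta B_t. \tag{9}$$

For (ii), suppose the outputs of $s$ and $t$ differ under two words $w_\pm$ with distinct first actions. Let $E_+$ contain only the output of $s$ under $w_+$, and $E_-$ only the output of $t$ under $w_-$. Then $A_s=B_t=1$ and $A_t=B_s=0$, which gives (9).

*A common lottery.* For (i), choose a state $r$ and a word $w_0$ for which $p_r(\cdot\mid w_0)$ is not a point mass. We build one word $u$ whose output is random from every start.

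Treat the starts in turn. Under the word built so far, the current start reaches some state with positive probability. By communication, append a word that can lead from that state to $r$, and then append $w_0$. The output from this start is now random, and it stays random under further extension.

All atoms of all the laws $p_{s'}(\cdot\mid u)$ are at most some $q<1$. By the Markov property, the atoms under $u^i$ are at most $q^i$. Fix $z\in(0,1)$, and form a set $E$ by including each observation word independently with probability $z$. For each $s'$, the value $p_{s'}(E\mid u^i)$ has mean $z$ and variance at most $q^i$. There are finitely many states. By Chebyshev's inequality, some $i$ and $E$ therefore place all these values in any prescribed open interval around $z$.

*The fork.* Suppose $p_t(v\mid w)<\Delta^2p_s(v\mid w)$. Choose a lottery whose values lie in the nonempty interval

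$$\big(p_t(v\mid w)/\Delta,\ \Delta\,p_s(v\mid w)\big).$$

Let the positive branch play $w$ and require $v$. Let the negative branch play a different first action and then run the lottery. Both $B_s$ and $B_t$ are averages of lottery values, so they lie in this interval. This gives (9), a contradiction. $\square$

### B.2 PROOF OF LEMMA 4.3

*Proof.* We use the uniqueness of the first maximum to limit the number of records. Put $Z_0=0$ and

$$u_i=\mathbb P(Z_i>Z_j\text{ for all }0\le j<i),\qquad v_i=\mathbb P(Z_j\le0\text{ for all }j\le i),$$

with $u_0=v_0=1$. The first maximum of $Z_0,\dots,Z_N$ occurs at $i$ exactly when $i$ is a strict record and no later value exceeds $Z_i$. These two events depend on opposite sides of the cut at $i$. The hypothesis and stationarity give $\sum_{i=0}^Nu_iv_{N-i}\le K$. Summing over $2\le N\le2n$,

$$\Big(\sum_{i=1}^nu_i\Big)\Big(\sum_{i=1}^nv_i\Big)\le2Kn. \tag{10}$$

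Let $Z^*=\max_{0\le j\le n}Z_j$. Each strict record raises the maximum by at most $1-\theta$, so

$$\mathbb EZ^*\le(1-\theta)\sum_{i=1}^nu_i.$$

Next consider $\max_{i\le j\le n}Z_j-\max_{i<j\le n}Z_j$ for $0\le i<n$. This difference is at most $\theta$, and it is positive with probability at most $v_{n-i}$. The differences sum to $Z^*-Z_n$. Since $\mathbb EZ_n=0$,

$$\mathbb EZ^*\le\theta\sum_{i=1}^nv_i.$$

Multiplying the two bounds and using (10) gives $(\mathbb EZ^*)^2\le Kn/2$. The same argument for $1-\xi_j$ bounds the minimum, which proves (i).

For (ii), condition on the steps up to a window boundary. The remaining steps have law $\mathbb P_\mu$ for a posterior $\mu$. Lemma 4.2 places this law within a factor $K$ of $\mathbb P_\eta$, so (i) applies. With $a=2K\sqrt{2Kn}$, Markov's inequality gives, for every state $s$,

$$\mathbb P_s\big(\max_{j\le n}|Z_j|\ge a\big)\le K\,\mathbb P_\eta\big(\max_{j\le n}|Z_j|\ge a\big)\le\tfrac12.$$

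Restart the walk whenever it has moved by at least $a$ since the preceding restart. Each such displacement is less than $a+1\le b$. The event $|Z_n|\ge ib$ therefore requires at least $i$ restarts by time $n$. By the strong Markov property, this has probability at most $2^{-i}$. $\square$

### B.3 PROOF OF LEMMA 4.4

*Proof.* We compare powers of the odds with powers of two. Repeat $w$, and record one or zero according to whether each trial lies in $E$. Put $\lambda=\log_2(p/(1-p))$. For each integer pair $(i,j)$ with $i\ge1$ and $i+2|j|\le k$, take a vote on the marked fork with patterns

$$\begin{array}{lll}E_+=1^i(10)^j,&E_-=0^i\{10,01\}^j,&j\ge0,\\[2pt] E_+=1^i\{10,01\}^{|j|},&E_-=0^i(10)^{|j|},&j<0.\end{array}$$

There are at most $k^2$ pairs. For independent trials, the ratio of the branch values would be $2^{i\lambda-j}$. By (6), each actual value is within a factor $K$ of its independent counterpart, whatever state the marker leaves.

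Put $D=\log_2(4K^2/\Delta)$ and $D'=2D+1$. If $i\lambda-j\ge D$, then $A_s>0$ and $B_s\le\Delta A_s/4$, so (1) gives $y\ge1/2+\Delta/4$. Symmetrically, $i\lambda-j\le-D$ gives $y\le1/2-\Delta/4$. Outside an event of the stated probability, all votes in these two cases have the correct sign. We assume this below.

*The estimate.* A vote $+$ implies $\lambda>(j-D)/i$, and a vote $-$ implies $\lambda<(j+D)/i$. Let $I$ be the intersection of these half-lines, which contains $\lambda$. Return zero if $I$ is unbounded below and one if it is unbounded above. Otherwise return the probability whose base-two log odds is the midpoint of $I$. If erroneous votes make $I$ empty, return zero.

By symmetry, assume $\lambda\le0$.

*A coarse bound.* We claim that

$$|\widehat p-p|\le2^{\lambda+D'}. \tag{11}$$

Since $p\le2^\lambda$, it suffices to bound $\widehat p$. Let $j_0=\lceil\lambda+D\rceil$.

- If $j_0>0$, the right side of (11) exceeds one.
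- If $j_0\le0$ and $(1,j_0)$ was queried, its vote is $-$. Then $I\subset(-\infty,\lambda+D')$, which gives the bound.
- If $j_0\le0$ and $(1,j_0)$ was not queried, every queried $j$ exceeds $j_0$. Then $i\lambda-j\le\lambda-j_0\le-D$ for every query. All votes are $-$, and $\widehat p=0$.

*A fine bound.* Put $a=1+|\lambda|$. If $k\ge8D'a$, take $i=\lfloor k/(4a)\rfloor\ge k/(8a)\ge D'$. The two integers $j=\lfloor i\lambda-D\rfloor$ and $j=\lceil i\lambda+D\rceil$ satisfy

$$i+2|j|\le2ia+D'+1\le k.$$

Both pairs were queried, and their votes confine $I$ to within $D'/i\le1$ of $\lambda$. On this range, the derivative of probability with respect to log odds is at most $2^{\lambda+1}$. Hence $|\widehat p-p|\le16D'a2^\lambda/k$.

If $k<8D'a$, we use (11) instead. Since $a2^\lambda\le2\cdot2^{\lambda/2}\le4\sqrt{p(1-p)}$, both cases give

$$|\widehat p-p|\le8D'2^{D'}\,\frac{a2^\lambda}{k}\le32D'2^{D'}\,\frac{\sqrt{p(1-p)}}{k}.\qquad\square$$

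## C FINITE STOPPING

### C.1 EVERY LABEL CAN OCCUR

*Proof of Theorem 5.1(i).* We construct a test that rejects a wrong proposal at every length and accepts a good one at sufficient length. Put

$$\gamma=\epsilon/4,\qquad \beta=\frac{\gamma}{mK},$$

and choose $k$ with $(1-\beta)^k\le\Delta/8$.

For $n\ge2m^2/\gamma^2$, let $F_n$ be the fraction of the first $n$ sliding length-$d$ windows of $(Y_t)$ that lie in $\mathcal C$. A *probe* takes one step and then measures $F_n$ on the following $n+d-1$ steps. It *confirms* $q\in[0,1]$ if the result is within $2\gamma$ of $q$.

Consider the following schedule under uniform actions. For each label in turn, repeat $k$ times: wait for the next occurrence of that label, then run a probe. Let $E(q,n,\ell)$ be the event that the schedule ends within $\ell$ steps and every probe confirms $q$.

*Wrong proposals.* Put $u(s)=\mathbb E_sF_n$. Then $\eta u=\theta$, and shifting the windows by one step gives $|\overline Pu-u|\le1/n$. By stationarity,

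$$\mathbb E_\eta\big(u(S_1)-u(S_0)\big)^2=2\,\mathbb E_\eta\big[u(S_0)\,(u-\overline Pu)(S_0)\big]\le2/n.$$

Consequently,

$$\sum_s\eta(s)\max_a|P_au(s)-u(s)|\le m\,\mathbb E_\eta|u(S_1)-u(S_0)|\le m\sqrt{2/n}\le\gamma.$$

Suppose $\theta>q+4\gamma$. Then some state $s$ has $P_au(s)\ge\theta-\gamma>q+3\gamma$ for every action $a$. Since $F_n\le1$, a probe from $s$ exceeds $q+2\gamma$ with probability at least $\gamma$, whatever its first action.

Choose a label $o$ that $s$ can emit. For any state $t$ that can emit $o$, either case of Lemma 4.2 supplies an action $a$ with

$$p_t(\cdot\mid aw)\ge K^{-1}p_s(\cdot\mid aw)\qquad\text{for every }w.$$

Every probe launched at $o$ therefore fails with conditional probability at least $\beta$. The case $\theta<q-4\gamma$ is symmetric. For every start and every allowed $n,\ell$,

$$|\theta-q|>\epsilon\quad\Longrightarrow\quad\mathbb P\big(E(q,n,\ell)\big)\le(1-\beta)^k\le\Delta/8. \tag{12}$$

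*Good proposals.* Suppose $|\theta-q|\le\gamma$. The ergodic theorem for finite irreducible chains gives $F_n\to\theta$ in probability from each of the finitely many starts. Every wait is almost surely finite, because every label can occur. Hence, for some $n$ and all sufficiently large $\ell$, every start satisfies

$$\mathbb P\big(E(q,n,\ell)\big)\ge1-\Delta/8. \tag{13}$$

*The algorithm.* To test $(q,n,\ell)$, each root call draws a fresh uniform word $W$ of length $\ell$. It queries the marked fork that accepts $E(q,n,\ell)$ after $a_+$ and its complement after $a_-$. Let $A_W,B_W$ be the branch values at a start that can emit $o_*$. Inequality (1) gives

$$y_W\ge(1-\delta)A_W-B_W,\qquad 1-y_W\ge(1-\delta)B_W-A_W.$$

Averaging over $W$, the probability of $a_+$ is at least $1/2+\Delta/4$ under (13). It is at most $1/2-\Delta/4$ under (12).

Enumerate all allowed triples with $q\in\gamma\mathbb Z\cap[0,1]$. At the $j$th triple, take a vote with error bound $\zeta2^{-j}$. Stop at the first vote $+$ and return its $q$.

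By a union bound, the chance of returning a proposal more than $\epsilon$ from $\theta$ is at most $\zeta$. Infinitely many triples satisfy (13), and their rejection probabilities tend to zero. The algorithm therefore stops almost surely. $\square$

### C.2 A LABEL MAY BE ABSENT

This argument adapts the rare-transition example of Anonymous (2026, Theorem D.6). We make the sensor exact and select policies as in Blackwell (1962), which gives competence from every start.

*Proof of Theorem 5.1(ii).* We find one policy that is optimal both without the trap and with any sufficiently remote trap. Let $N_0$ have one state, which emits zero, and take $o_*=0$. For $0<\lambda<1$, let $N_\lambda$ have observed states zero and one. Under every action it moves from zero to one with probability $\lambda$, and back with probability $\lambda^2$. The targets are $0$ and $1/(1+\lambda)$.

A finite goal has finitely many deterministic policies up to its horizon. Their values from either observed start are polynomials in $\lambda$. One policy is therefore optimal from both starts for all sufficiently small $\lambda>0$. By continuity it is also optimal in $N_0$. Make this choice as a function of the goal's event, and call the result $\pi_0$.

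There are finitely many events of horizon $H$. For each $H$ and all sufficiently small $\lambda$, the policy $\pi_0$ is thus optimal in $N_\lambda$ on every goal of horizon $H$. In each model, we use its own optimal policies on the remaining goals. These exist under full observation (Anonymous, 2026, Lemma B.2).

Suppose a certificate exists, and choose $0<\chi<1-2\zeta$. It stops almost surely on $(N_0,\pi_0)$. For some $H$, with probability at least $1-\zeta-\chi$, it therefore queries only goals of horizon $H$ and returns at most $\epsilon$.

Choose $\lambda$ small enough for this $H$, with $1/(1+\lambda)>2\epsilon$. The same event has the same probability in $N_\lambda$, where the answer is wrong. Hence

$$\mathbb P\big(|\widehat\theta-\theta(N_\lambda)|>\epsilon\big)\ge1-\zeta-\chi>\zeta,$$

a contradiction. $\square$
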